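# Consistent Surrogate Losses for Classification with Error and Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers often have to meet constraints on class-wise errors or on disparities between groups. A standard approach replaces each indicator in the objective and the constraints by a surrogate loss. Without constraints, it is well understood which surrogates recover the Bayes-optimal classifier. We answer this question in the presence of constraints.

For binary and multi-class Neyman–Pearson classification, a surrogate is consistent if and only if its Bayes risk equals that of the target loss, up to label-wise scales and shifts. We assume neither convexity nor continuity, and we allow any correction of the constraint levels and any randomized rule for turning scores into predictions. A loss with this property is consistent for all rate constraints and all distributions. Any other loss fails on a dense set of smooth distributions. Among convex margin losses, only hinge-type losses qualify, and the usual hinge loss requires twice the nominal level.

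We obtain the corresponding characterization for demographic parity, equality of opportunity and predictive equality. We also show that losses such as the logistic loss cannot be repaired by designing the surrogate constraints separately from the objective.

## 1 Introduction

Accuracy is rarely the only requirement on a classifier. A diagnostic test may need to keep one type of error below a fixed level, which leads to Neyman–Pearson classification (Scott and Nowak, 2005). A lending rule may need to accept two groups at similar rates. Both problems minimize one error rate subject to bounds on others.

Error rates are hard to optimize, so they are commonly replaced by surrogate risks. For unconstrained classification, this step has a complete justification. A convex margin loss is consistent exactly when it has a negative derivative at zero (Bartlett et al., 2006; see also Zhang, 2004), and there is a multi-class analogue (Tewari and Bartlett, 2007).

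With a constraint, the same step can be costly. Let the null class be $\mathcal N(0,1)$, let the alternative be $\mathcal N(2,1)$, and require type I error at most $0.05$. The best classifier has power $0.64$. With the exponential loss, one minimizes the mean of $e^{-f}$ under the alternative, while the mean of $e^{f}$ under the null is at most $0.05$. By Cauchy–Schwarz, the solution is $f(x)=x-1/2+\log 0.05$. Its sign has power $0.07$. One may hope to fix this with another loss, level or decision rule. We determine when this is possible.

Rigollet and Tong (2011) analyzed convex surrogates for Neyman–Pearson classification. They control the type I error, and bound the excess surrogate risk relative to scores that satisfy the surrogate constraint. The optimality guarantee of Cotter et al. (2019) has a similar benchmark. Neither is stated relative to the optimum of the original problem. In fair classification, many relaxations have been proposed (e.g., Zafar et al., 2017; Wu et al., 2019; Cho et al., 2020; Kim et al., 2022), and Lohaus et al. (2020) showed that several common ones can return unfair classifiers.

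Another line of work avoids relaxing the constraint. The optimal classifier is cost-sensitive (Menon and Williamson, 2018), and Zeng et al. (2024) derive its form for linear disparity measures from the generalized Neyman–Pearson lemma. One can then search over costs while measuring the true constraint (Agarwal et al., 2018; Narasimhan et al., 2024; Zeng et al., 2024).

The closest characterization is due to Kitagawa et al. (2021). They show that hinge losses are the only convex calibrated losses that remain consistent under arbitrary restrictions on the prediction sets. Their restriction is imposed exactly, and can be chosen to defeat a given loss. Here one rate constraint is fixed in advance, and the constraint itself is relaxed. To our knowledge, no necessary and sufficient condition was known in this setting. Table 1 gives an overview.

**Table 1.** Comparison with prior theory.

| | Relaxes a constraint | Compares with the true optimum | Necessary and sufficient | Multi-class |
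|---|:-:|:-:|:-:|:-:|
| Bartlett et al. (2006) | | ✓ | ✓ | |
| Rigollet and Tong (2011) | ✓ | | | |
| Kitagawa et al. (2021) | | ✓ | ✓ | |
| Narasimhan et al. (2024) | | ✓ | | ✓ |
| This work | ✓ | ✓ | ✓ | ✓ |

Our contributions are as follows.

1. **Characterization for Neyman–Pearson classification.** We introduce *matching* losses and show that they are consistent for every rate-constrained problem (Theorem 4). Our main result is the converse: consistency at one level, near one smooth distribution, forces the loss to match (Theorem 5).
2. **Consequences for standard losses.** We identify all consistent convex margin losses and rule out differentiable convex losses with attained infima in any dimension. The usual convex relaxation at the nominal level is never consistent (Corollaries 6 and 7).
3. **Characterization for fair classification.** The same condition, with a common scale, is necessary and sufficient for three standard parity constraints (Theorem 8).
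4. **Extensions.** A strictly convex objective is not rescued by any finite, strictly feasible family of convex constraints (Theorem 9). For parity constraints, smooth losses fail even when the constraint is imposed exactly (Theorem 10).

**Paper organization.** Section 2 defines the setting. Section 3 develops a reweighting argument on which all the negative results rest. Sections 4 and 5 state the characterizations and extensions, and Section 6 concludes. Proofs are in the appendix.

## 2 Classification with Rate Constraints

**Notation and Conventions.** Inequalities between vectors are coordinate-wise, and $v\circ w$ is the coordinate-wise product. We write $\Delta(\mathcal A)$ for the distributions on a finite set $\mathcal A$, and $t^\pm=\max(\pm t,0)$. All functions are measurable.

### 2.1 Preliminaries

Let $\mathcal Y=\{0,\dots,K\}$ be the labels, with $K\ge1$, and let $\mathcal A$ be a finite set of actions. A *target loss* is a map $\ell:\mathcal A\to[0,\infty)^{\mathcal Y}$, extended linearly to $\Delta(\mathcal A)$. Its Bayes risk is
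$$L(v)=\min_{a\in\mathcal A}\langle v,\ell(a)\rangle,\qquad v>0 .$$
After discarding redundant actions, we assume that each action is the unique minimizer for some $v>0$. The 0–1 loss has $\mathcal A=\mathcal Y$ and $\ell_y(a)=I(a\ne y)$.

The population is divided into finitely many *strata* $z\in\mathcal Z$. An *experiment* $P=(P_z)_{z\in\mathcal Z}$ gives the law of the feature $X\in\mathcal X$ in each stratum. We take these laws to be atomless, which can be arranged by appending a uniform variable to $X$.

**Definition 1 (Rate-Constrained Problem).** Given coefficients $c_{jzy}\ge0$ and levels $\alpha_j$, the problem is to choose $h:\mathcal X\to\Delta(\mathcal A)$ to
$$\text{minimize } R_0(h)\quad\text{subject to } R_j(h)\le\alpha_j,\ 1\le j\le J,\qquad R_j(h)=\sum_{z,y}c_{jzy}\,\mathbb E_z\,\ell_y(h(X)).$$

The attainable vectors $(R_j(h))_j$ form a compact convex set. Thus a feasible problem attains its optimal value $R^\star$. It is *strictly feasible* if some $h$ satisfies all constraints strictly. For the 0–1 loss, $\sum_y\ell_y$ is constant, so every linear constraint on stratum-wise prediction rates can be written in this form.

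**Example 1 (Neyman–Pearson Classification).** Let $\mathcal Z=\mathcal Y$, $J=K$ and $R_y(h)=\mathbb E_y\ell_y(h(X))$. The risk of label $0$ is minimized and the risks of the other labels are constrained.

**Example 2 (Parity Constraints).** Take the binary 0–1 loss, and identify $h$ with the probability of predicting $1$. The strata are pairs $z=(i,y)\in\{0,1\}^2$ of a group and a label, with fixed probabilities $\pi_{iy}>0$. We minimize the misclassification rate subject to $|\sum_z\beta_z\mathbb E_z h(X)|\le\delta$, where $\delta>0$. Demographic parity, equality of opportunity and predictive equality correspond, respectively, to
$$\beta_{iy}=\frac{(2i-1)\pi_{iy}}{\pi_{i0}+\pi_{i1}},\qquad \beta_{iy}=(2i-1)y,\qquad \beta_{iy}=(2i-1)(1-y).$$
In the form of Definition 1, the two constraints are
$$R_\pm(h)=\sum_z\big[\beta_z^\pm\,\mathbb E_z\ell_0(h(X))+\beta_z^\mp\,\mathbb E_z\ell_1(h(X))\big]\le1+\delta .$$

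### 2.2 Surrogate Programs

**Definition 2 (Surrogate Program).** A program consists of a measurable space $U$, functions $\Phi_0,\dots,\Phi_{J'}:U\to[0,\infty)^{\mathcal Z}$, levels $\tau_j$, and a *link* $\psi:U\to\Delta(\mathcal A)$. Over all scores $f:\mathcal X\to U$, it asks to
$$\text{minimize } S_0(f)\quad\text{subject to } S_j(f)\le\tau_j,\ 1\le j\le J',\qquad S_j(f)=\sum_z\mathbb E_z\Phi_{jz}(f(X)),$$
and returns the classifier $\psi(f)$. A *substitution program* of a loss $\varphi:U\to[0,\infty)^{\mathcal Y}$ has $J'=J$ and $\Phi_{jz}=\sum_yc_{jzy}\varphi_y$, with arbitrary levels and link.

A program may depend on $\ell$, $c$ and $\alpha$, but not on the experiment. It is *strictly feasible* if some $f$ has $S_0(f)<\infty$ and $S_j(f)<\tau_j$ for all $j\ge1$.

Since infima need not be attained, we work with sequences. A sequence $(f_n)$ is *feasible* if $\limsup S_j(f_n)\le\tau_j$ for $j\ge1$ and $\limsup S_0(f_n)<\infty$. Let $S^\star$ be the least value of $\limsup S_0(f_n)$ over feasible sequences. A feasible sequence that attains $S^\star$ is *solving*.

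**Definition 3 (Consistency).** Let the problem be feasible at $P$. A program is *consistent at $P$* if it has a solving sequence, and every solving sequence satisfies
$$\limsup R_0(\psi(f_n))\le R^\star,\qquad \limsup R_j(\psi(f_n))\le\alpha_j\quad(1\le j\le J).$$

Our negative results use only well-behaved experiments, so they are not caused by ties.

**Definition 4 (Regular Experiment).** An experiment is *regular* if $\mathcal X$ is the open probability simplex in $\mathbb R^{\mathcal Z}$ and $P_z(dx)=x_z\rho(x)\,dx$. Here $\rho$ is positive and continuous on the closed simplex, and $\int x_z\rho\,dx=1$ for every $z$.

Thus $x$ is the posterior distribution of the stratum under a uniform prior. We identify the experiment with $\rho$. A program is *consistent near $\rho$* if it is consistent at all regular experiments in some sup-norm neighborhood of $\rho$.

## 3 Reweighting and a Necessary Condition for Consistency

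For a regular experiment, $S_j(f)=\int s_j^f\rho\,dx$ and $R_j(h)=\int r_j^h\rho\,dx$, where
$$s_j^f(x)=\langle\Phi_j(f(x)),x\rangle,\qquad r_j^h(x)=\sum_{z,y}c_{jzy}\,x_z\,\ell_y(h(x)).$$
For $\lambda\ge0$ with $\lambda_0=1$, define the pointwise gap
$$\Gamma_\lambda^f(x)=\sum_{j\ge0}\lambda_js_j^f(x)-\inf_{u\in U}\sum_{j\ge0}\lambda_j\langle\Phi_j(u),x\rangle\ \ge0 .$$
We need the following version of a classical result.

**Lemma 1 (Generalized Neyman–Pearson Lemma).** Fix a regular experiment. A feasible sequence is solving if, for some such $\lambda$,
$$\int\Gamma_\lambda^{f_n}dx\to0\qquad\text{and}\qquad\lambda_j\,(S_j(f_n)-\tau_j)\to0\quad(j\ge1).\tag{1}$$
If the program is strictly feasible, there is a $\lambda$ such that (1) holds for every solving sequence.

The lemma also applies to the original problem, which is a program with $U=\Delta(\mathcal A)$. We denote its multipliers by $\theta$.

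Call a solving sequence *convergent* if each measure $s_j^{f_n}dx$ converges weakly, on the closed simplex, to a finite measure $M_j$. These measures are non-negative with bounded mass, so every solving sequence has a convergent subsequence. Its *tight set* is $T=\{j\ge1:\int\rho\,dM_j=\tau_j\}$.

**Lemma 2 (Solutions Survive Reweighting).** Let $(f_n)$ be a convergent solving sequence at $\rho$. Let $\rho'$ be regular, with $\int\rho'dM_j\le\tau_j$ for all $j\ge1$ and equality for $j\in T$. Then $(f_n)$ is solving at $\rho'$.

Hence one score solves the program on a family of experiments of finite codimension. A consistent program must satisfy the true constraints throughout this family. This turns consistency into a pointwise identity.

**Proposition 3 (True Constraints Lie in the Span of Surrogate Constraints).** Let the problem be strictly feasible at a regular $\rho$, with an almost everywhere unique optimal classifier $h^\star$. Suppose that the program is consistent near $\rho$. For every convergent solving sequence and every $j\ge1$ with $R_j(h^\star)=\alpha_j$, there are scalars $C_{jk}$ and a vector $d_j$ such that
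$$r_j^{h^\star}(x)\,dx=\sum_{k\in T}C_{jk}M_k+\langle d_j,x\rangle\,dx .\tag{2}$$

The left side of (2) is typically piecewise linear, with jumps at the decision boundary. The surrogate constraints must reproduce this shape.

## 4 Consistent Surrogate Losses

### 4.1 Form of Consistent Losses

The Bayes risk of a surrogate loss is $H(v)=\inf_u\langle v,\varphi(u)\rangle$, for $v>0$.

**Definition 5 (Matching Loss).** The loss $\varphi$ *matches* $\ell$ if there are vectors $m>0$ and $b$ such that
$$H(v)=L(m\circ v)+\langle b,v\rangle\qquad\text{for all }v>0 .$$
Equivalently, the normalized loss $\bar\varphi_y=(\varphi_y-b_y)/m_y$ has Bayes risk $L$.

Equality of Bayes risks has appeared in other roles. It characterizes embeddings of discrete losses (Finocchiaro et al., 2024). Up to a common scale and linear terms, it characterizes losses that rank quantizers identically (Nguyen et al., 2009; Duchi et al., 2018). It is far from necessary for unconstrained consistency.

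**Theorem 4 (Matching Losses Are Consistent).** If $\varphi$ matches $\ell$, there is a link with $\ell(\psi(u))\le\bar\varphi(u)$ for all $u$. Consider any rate-constrained problem, and the substitution program of $\bar\varphi$ with this link and $\tau=\alpha$. At every experiment where the problem is feasible, $S^\star=R^\star$, and every score satisfies
$$R_0(\psi(f))-R^\star\le S_0(f)-S^\star,\qquad R_j(\psi(f))-\alpha_j\le S_j(f)-\tau_j .$$
In particular, the program is consistent.

This direction is elementary. For the ramp loss, the interpretation of a surrogate rate as the exact rate of a randomized classifier appears in Goh et al. (2016).

For the converse, call two actions *adjacent* if their regions of optimality share a facet inside $\{v>0\}$. Join two labels $y,y'\ge1$ if the loss vectors of some adjacent pair differ in both coordinates. We call $\ell$ *connected* if this graph on $\{1,\dots,K\}$ is connected and no $\ell_y$ with $y\ge1$ is constant. The 0–1 loss is connected. The condition excludes problems that split into independent parts.

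Call a regular experiment *binding* if the problem is strictly feasible and deleting any one constraint lowers $R^\star$. In Example 1 with the 0–1 loss and $\alpha\in(0,1)^K$, every strictly feasible regular experiment is binding. Indeed, by Lemma 1, an optimal classifier never predicts $y$ once constraint $y$ is deleted.

**Theorem 5 (Only Matching Losses Are Consistent).** Consider Example 1 with a connected target loss, and let $\rho$ be binding. If a substitution program of $\varphi$ is consistent near $\rho$, then $\varphi$ matches $\ell$, and
$$\tau_y=b_y+m_y\alpha_y,\qquad 1\le y\le K .$$

Theorems 4 and 5 give a dichotomy. A matching loss is consistent for all rate constraints and all experiments. For any other loss, and any levels and link, the experiments at which consistency fails are dense among the binding ones.

### 4.2 Consequences for Standard Losses

**Corollary 6 (Convex Margin Losses).** Let $U$ be $\mathbb R$ or a compact interval symmetric about zero. Let $\varphi(u)=(\omega(-u),\omega(u))$, where $\omega\ge0$ is continuous and convex. Then $\varphi$ matches the binary 0–1 loss if and only if, possibly after reflecting $\omega$, there are $c,m>0$ with
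$$\omega(u)=b+m\,\frac{c-u}{2c}\quad\text{on }[-c,c]\subseteq U,\qquad b=\inf\omega .$$
If $\omega(0)=1$ and $\alpha\in(0,1)$, the Neyman–Pearson substitution program with $\tau=\alpha$ is not consistent near any regular experiment, for any link.

The last statement covers the relaxation of Rigollet and Tong (2011) when its score class is unrestricted. For the hinge loss $\omega(u)=(1-u)^+$, the only consistent level is $2\alpha$. A suitable link predicts $1$ with probability $(1+u)/2$, clipped to $[0,1]$.

**Corollary 7 (Differentiable Convex Losses).** Let $U=\mathbb R^d$ and $|\mathcal A|\ge2$. If each $\varphi_y$ is convex and differentiable, and the infimum defining $H(v)$ is attained for every $v>0$, then $\varphi$ does not match $\ell$.

This excludes the logistic, exponential, squared and squared hinge losses, as well as softmax cross-entropy. The non-convex sigmoid and ramp losses do match the 0–1 loss. So does the multi-class hinge loss of Lee et al. (2004). After an affine change of variables and scaling, it is $\varphi_y(u)=\sum_{k\ne y}u_k^+$ on $\{\sum_ku_k=1\}$, with $H(v)=\sum_yv_y-\max_yv_y$.

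### 4.3 Parity Constraints

**Theorem 8 (Consistent Losses for Fair Classification).** Consider Example 2 and a regular $\rho$ at which the unconstrained Bayes classifier violates the constraint. The following are equivalent.

(a) Some substitution program of $\varphi$ is strictly feasible at $\rho$ and consistent near $\rho$.

(b) $H(v)=m\min(v_0,v_1)+\langle b,v\rangle$ for a scalar $m>0$ and a vector $b$.

Under (b), the levels $\tau_\pm=m(1+\delta)+b_0+b_1$ and the link of Theorem 4 are consistent at every experiment.

For instance, let $A$ denote the group. Under demographic parity, it suffices to minimize the hinge risk subject to
$$\mathbb E[(1+f(X))^+\mid A=i]+\mathbb E[(1-f(X))^+\mid A=1-i]\le2(1+\delta),\qquad i=0,1,$$
and to use the clipped link. This is one convex program, with no level to tune.

## 5 Extensions

Many methods use one loss in the objective and unrelated functions in the constraints. Proposition 3 applies to these as well.

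### 5.1 Strictly Convex Objectives

Say that constraint $j$ *jumps* if $R_j(h^\star)=\alpha_j$ and $r_j^{h^\star}$ is not almost everywhere equal to a continuous function on $\mathcal X$. Some constraint jumps in the settings of Theorems 5 and 8, as the formulas for $h^\star$ in their proofs show.

**Theorem 9 (Strictly Convex Programs Are Inconsistent).** Consider any rate-constrained problem and a regular $\rho$ at which it is strictly feasible, $h^\star$ is unique, and some constraint jumps. Consider a program with any finite number of constraints such that:

- $U\subseteq\mathbb R^d$ is closed and convex, and each $\Phi_{jz}$ is continuous and convex;
- $\sum_z\Phi_{0z}$ is strictly convex, and $\sum_{j,z}\Phi_{jz}$ has bounded sublevel sets;
- the program is strictly feasible at $\rho$.

Then the program is not consistent near $\rho$. This remains true if the levels are arbitrary functions of finitely many moments $\int\chi_k\rho\,dx$, with each $\chi_k$ continuous on the closed simplex.

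This covers a logistic objective with hinge or logistic constraints, or with covariance constraints on bounded scores.

### 5.2 Arbitrary Relaxations of the Disparity

In Example 2, a common choice is to
$$\text{minimize }\sum_{i,y}\pi_{iy}\mathbb E_{iy}\varphi_y(f(X))\quad\text{subject to }\Big|\sum_z\beta_z\mathbb E_z\,g(f(X))\Big|\le\tau,\tag{3}$$
where $g$ is a sigmoid, a ramp or a smoothed indicator. For bounded $g$, adding constants puts (3) in the form of Definition 2.

**Theorem 10 (Smooth Losses Fail with Every Bounded Relaxation).** Let $\rho$ be as in Theorem 8, and suppose that $H$ is differentiable at $(1,1)$. Then (3) is not consistent near $\rho$, for any bounded $g$, any $\tau>0$ and any link.

The hypothesis holds for the logistic, exponential and squared losses. The theorem includes $g(u)=I(u>0)$, which imposes the true constraint.

## 6 Summary and Discussion

We characterized the consistent surrogate losses for Neyman–Pearson classification and for three parity constraints. Without constraints, a surrogate only has to select the right action. With constraints, it must also reproduce the numerical value of the target risk. Our results thus explain why consistent methods based on smooth losses measure the true constraint and adjust costs or thresholds accordingly.

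Several questions remain. As in the classical theory, we optimize over all measurable scores, and restricted classes need a separate analysis. Our negative results use posteriors with full support, so in Example 2 they concern features that do not determine the group. Finally, it would be useful to quantify the smallest worst-case error of a loss that nearly matches its target.

## Appendix A: Proofs

**Additional notation and conventions.** We write $S_j(f;\rho)$ when the experiment varies. We pass to subsequences without relabeling. Identities between homogeneous functions on the simplex are extended to the positive orthant.

### A.1 Additional Lemmas

**Lemma A.1 (Purification; Dvoretzky et al., 1951).** Let $g_1,\dots,g_k$ be integrable for a finite atomless measure, and let $q$ take values in $\Delta(\mathcal B)$ for a finite set $\mathcal B$. There is a measurable partition $(E_a)_{a\in\mathcal B}$ with $\int_{E_a}g_i=\int q_ag_i$ for all $a$ and $i$.

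In particular, let $f,f'$ have finite surrogate risks and let $q:\mathcal X\to[0,1]$. Using $f'$ on a suitable set and $f$ elsewhere gives a score $f''$ with
$$S_j(f'';\rho)=S_j(f;\rho)+\int q\,(s_j^{f'}-s_j^f)\,\rho\,dx\qquad\text{for all }j.\tag{4}$$

**Lemma A.2 (Near-Minimizers Converge to the Gradient).** Let $F(p)=\inf_u\langle p,\Xi(u)\rangle$ be finite near $p$ and differentiable at $p$. If $\langle p,\Xi(u_n)\rangle\to F(p)$, then $\Xi(u_n)\to\nabla F(p)$.

*Proof.* For a vector $e$ and small $\varepsilon>0$, we have $\langle p+\varepsilon e,\Xi(u_n)\rangle\ge F(p+\varepsilon e)$. Hence $\liminf\langle e,\Xi(u_n)\rangle\ge[F(p+\varepsilon e)-F(p)]/\varepsilon$. Let $\varepsilon\to0$, and apply the result to $e$ and $-e$. ∎

### A.2 Proofs of Results from Section 3

**Proof of Lemma 1.** Since $\rho$ is bounded above and away from zero, $\int\Gamma_\lambda^{f_n}dx\to0$ is equivalent to $\int\Gamma_\lambda^{f_n}\rho\,dx\to0$. The infimum in $\Gamma_\lambda$ can be taken over a countable subset of $U$ whose image under $(\Phi_j)_j$ is dense in the image of $U$. So there are scores with uniformly small gap. The first condition in (1) therefore says that
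$$\sum_{j\ge0}\lambda_jS_j(f_n)\to\Lambda:=\inf_f\sum_{j\ge0}\lambda_jS_j(f).$$
Every feasible sequence has $\limsup S_0\ge\Lambda-\sum_{j\ge1}\lambda_j\tau_j$, and (1) gives equality. This proves the first claim.

Let $\mathcal C$ be the closure of the set of real vectors that dominate $(S_j(f))_j$ for some $f$. It is convex by (4), and $(S^\star,\tau)$ lies on its boundary. A supporting hyperplane there has a normal $\lambda\ge0$. Strict feasibility gives $\lambda_0>0$, and we normalize to $\lambda_0=1$. Then $\Lambda=S^\star+\sum_{j\ge1}\lambda_j\tau_j$, which forces (1) along every solving sequence. ∎

**Proof of Lemma 2.** We have $S_j(f_n;\rho')\to\int\rho'dM_j$, so $(f_n)$ is feasible at $\rho'$. Suppose that $(f_n')$ is feasible at $\rho'$, with $\limsup S_0(f_n';\rho')<\int\rho'dM_0$. For small $\varepsilon>0$, apply (4) with $q=\varepsilon\rho'/\rho$. This gives
$$S_j(f_n'';\rho)=S_j(f_n;\rho)+\varepsilon\,[S_j(f_n';\rho')-S_j(f_n;\rho')].$$
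For $j\in T$, the bracket has non-positive limit superior. The other constraints are slack at $\rho$ and remain satisfied for small $\varepsilon$. Thus $(f_n'')$ is feasible at $\rho$ with a value below $S^\star$, a contradiction. ∎

**Proof of Proposition 3.** Along a subsequence, $\psi(f_n)$ converges weak-$*$ in $L^\infty$ to a classifier. By consistency, the limit is optimal, so it equals $h^\star$.

Let $\sigma$ be continuous on the closed simplex, with $\int\sigma\,dM_k=0$ for $k\in T$ and $\int\sigma x_z\,dx=0$ for all $z$. For small $\varepsilon$, both $\rho\pm\varepsilon\sigma$ are regular and satisfy the hypothesis of Lemma 2. Consistency at these experiments gives
$$\int r_j^{h^\star}(\rho\pm\varepsilon\sigma)\,dx\le\alpha_j=\int r_j^{h^\star}\rho\,dx .$$
Hence $\int r_j^{h^\star}\sigma\,dx=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. This proves (2). ∎

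### A.3 Proofs of Results from Section 4

**Proof of Theorem 4.** For all $v>0$, and by continuity for all $v\ge0$, we have $\langle v,\bar\varphi(u)\rangle\ge\min_a\langle v,\ell(a)\rangle$. By separation, $\bar\varphi(u)$ lies in $\operatorname{conv}\ell(\mathcal A)+[0,\infty)^{\mathcal Y}$. Let $\psi(u)$ be the minimum-norm element of $\{q\in\Delta(\mathcal A):\ell(q)\le\bar\varphi(u)\}$, which is a Borel function of $\bar\varphi(u)$. Since $c\ge0$, we obtain $R_j(\psi(f))\le S_j(f)$ for all $j$ and $f$. Compactness of the attainable rates then gives $S^\star\ge R^\star$.

For each action $a$, choose $v>0$ at which $a$ is uniquely optimal, so that $\nabla L(v)=\ell(a)$. Lemma A.2 gives points $u_{a,n}$ with $\bar\varphi(u_{a,n})\to\ell(a)$. By Lemma A.1, there is a deterministic optimal classifier $x\mapsto a(x)$. The scores $f_n(x)=u_{a(x),n}$ form a feasible sequence with $S_0(f_n)\to R^\star$. Thus $S^\star=R^\star$, and the inequalities follow. ∎

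**Proof of Theorem 5.** A change of size $\varepsilon$ in $\rho$ changes all rates by $O(\varepsilon)$, uniformly in $h$. By mixing with a strictly feasible classifier, the optimal values with and without each constraint also change by $O(\varepsilon)$. We may therefore fix an open neighborhood $\mathcal O$ of binding experiments on which the program is consistent.

*Step 1: All surrogate constraints are tight.* Take any experiment in $\mathcal O$. By Lemma 1, the problem has multipliers $\theta$ with $\theta_0=1$. Each $\theta_y$ is positive, since otherwise deleting constraint $y$ would not lower $R^\star$. Hence every constraint is active, and $h^\star$ is almost everywhere the unique action $a(x)$ minimizing $\langle\theta\circ x,\ell(a)\rangle$. Each action $a$ is chosen on a non-empty open convex cone $D_a$, and
$$r_y^{h^\star}(x)=x_y\,\ell_y(a(x)).$$

These $K$ functions are linearly independent modulo linear functions. Indeed, if $\sum_{y\ge1}k_yx_y\ell_y(a(x))$ is linear, then $k_y\ell_y(a)$ does not depend on $a$, so $k_y=0$.

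Proposition 3 and a dimension count now show that *every* convergent solving sequence at *every* experiment in $\mathcal O$ has the following properties:

- The tight set is $\{1,\dots,K\}$.
- The measures $M_1,\dots,M_K,x_0dx,\dots,x_Kdx$ are linearly independent.
- Modulo the $x_zdx$, the $M_y$ are obtained from the $r_y^{h^\star}dx$ by an invertible linear map.

*Step 2: The surrogate multipliers are positive.* By independence, there is a continuous $\sigma$ with $\int\sigma x_z\,dx=0$ for all $z$ and $\int\sigma\,dM_y=-1$ for all $y\ge1$. For small $\varepsilon>0$, the program is strictly feasible at $\rho+\varepsilon\sigma\in\mathcal O$. Rename this experiment $\rho$. From now on, $\theta$, $a(x)$, $(f_n)$ and $M_y$ refer to it, and $\lambda$ is given by Lemma 1.

Suppose that $\lambda_y=0$ for some $y\ge1$. Choose a new $\sigma$ with $\int\sigma\,dM_y=-1$ and with zero integral against the other independent measures. At $\rho+\varepsilon\sigma$, the sequence is feasible and satisfies (1), so it is solving. Its constraint $y$ is slack, contrary to Step 1. Thus $\lambda>0$.

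*Step 3: Differential equations for the Bayes risk.* Let $G(x)=H(\lambda\circ x)$. This function is concave, homogeneous of degree one, and bounded on bounded sets. Along a subsequence, $\Gamma_\lambda^{f_n}\to0$ almost everywhere. Lemma A.2 gives $\varphi(f_n(x))\to\nabla H(\lambda\circ x)$ almost everywhere.

Since $0\le\lambda_ys_y^{f_n}\le G+\Gamma_\lambda^{f_n}$, the functions $s_y^{f_n}$ are uniformly integrable. Therefore $\lambda_yM_y=x_y\,\partial_yG(x)\,dx$. By Step 1, there are an invertible matrix $B$ and vectors $d_y$ such that, almost everywhere,
$$x_y\,\partial_yG(x)=\sum_{j=1}^KB_{yj}\,x_j\,\ell_j(a(x))+\langle d_y,x\rangle,\qquad1\le y\le K.\tag{5}$$

*Step 4: The Bayes risk is linear on each cone.* Let $y,j\ge1$ be distinct. The operators $x_y\partial_y$ and $x_j\partial_j$ commute on distributions. Applying them to (5) on $D_a$ gives
$$[B_{yj}\ell_j(a)+d_{yj}]\,x_j=[B_{jy}\ell_y(a)+d_{jy}]\,x_y .$$
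As $D_a$ is open, both brackets vanish. This holds for every $a$, and $\ell_j$ is not constant, so $B_{yj}=d_{yj}=0$. Consequently,
$$\partial_yG(x)=B_{yy}\ell_y(a(x))+d_{yy}+d_{y0}\,x_0/x_y .$$
Since $G$ stays bounded as $x_y\downarrow0$, integration in $x_y$ shows that $d_{y0}=0$. Thus $\partial_1G,\dots,\partial_KG$ are constant on $D_a$. The slice $D_a\cap\{x_0=1\}$ is convex, so $G$ is affine on it. By homogeneity, $G(x)=\langle\gamma(a),x\rangle$ on $D_a$, where $\gamma_y(a)=B_{yy}\ell_y(a)+d_{yy}$ for $y\ge1$.

*Step 5: The pieces have a common scale.* Let $a,a'$ be adjacent and put $e=\ell(a)-\ell(a')$. Continuity of $G$ across their common facet gives
$$\gamma(a)-\gamma(a')=\kappa_{aa'}\,\theta\circ e,$$
and concavity gives $\kappa_{aa'}\ge0$. Hence $\kappa_{aa'}=B_{yy}/\theta_y$ whenever $y\ge1$ and $e_y\ne0$. There is such a $y$, because $e$ is non-zero and orthogonal to a positive vector.

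As $\ell$ is connected, all $B_{yy}/\theta_y$ and all $\kappa_{aa'}$ equal one number $\kappa$. It is positive because $B$ is invertible. Any two actions are joined by a chain of adjacent actions, obtained by following a generic segment between their cones. So $\gamma(a)=\kappa\,\theta\circ\ell(a)+d$ for a single vector $d$, and
$$G(x)=L(\kappa\,\theta\circ x)+\langle d,x\rangle .$$
Thus $\varphi$ matches $\ell$, with $m_y=\kappa\theta_y/\lambda_y$ and $b_y=d_y/\lambda_y$, where $d_y$ now denotes a coordinate of $d$. Finally,
$$\tau_y=\int\rho\,dM_y=\int x_y\,[b_y+m_y\ell_y(a(x))]\,\rho\,dx=b_y+m_y\alpha_y .\qquad∎$$

**Proof of Corollary 6.** Suppose that $\varphi$ matches. Since $H$ is symmetric, the two scales agree and the two shifts agree. Letting $v_0\downarrow0$ shows that the shift is $\inf\omega$. Normalize so that $H(v)=\min(v_0,v_1)$. Convexity gives $2\omega(0)=H(1,1)=1$.

By Lemma A.2, there are $u_n$ with $\omega(u_n)\to0$ and $\omega(-u_n)\to1$. After reflection, we may assume $u_n>0$. Then $\omega$ has a negative subgradient at zero, so boundedness of $\omega(-u_n)$ implies boundedness of $u_n$. A limit point $c$ satisfies $\omega(c)=0$ and $\omega(-c)=1$. Together with $\omega(0)=1/2$, this forces $\omega$ to be affine on $[-c,c]$.

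Conversely, such a normalized $\omega$ dominates $(c-u)^+/(2c)$, with equality on $[-c,c]$. Its Bayes risk is therefore $\min(v_0,v_1)$.

If $\omega(0)=1$ and $\varphi$ matches, then $0\le b<1$ and $m=2(1-b)$. The level required by Theorem 5 exceeds $\alpha$ by $\alpha(1-b)+b(1-\alpha)>0$. For $K=1$, every experiment is strictly feasible, so Theorem 5 applies at every regular experiment. ∎

**Proof of Corollary 7.** Suppose that $\varphi$ matches, and fix an action $a$. By attainment and Lemma A.2, there is $u_a$ with $\bar\varphi(u_a)=\ell(a)$. This point minimizes $\langle v,\bar\varphi\rangle$ for an open set of $v$, so $\nabla\bar\varphi_y(u_a)=0$ for every $y$. By convexity, $u_a$ minimizes every $\bar\varphi_y$. Hence all actions have the same loss vector, a contradiction. ∎

**Preparation for Theorems 8 and 10.** In Example 2, define the linear forms
$$v_y=\sum_i\pi_{iy}x_{iy},\qquad p=\sum_z\beta_z^+x_z,\qquad q=\sum_z\beta_z^-x_z,\qquad w=p-q .$$
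For each of the three constraints, the following facts hold.

(F1) The forms $p,q$ are linearly independent, and so are $v_0,v_1,w$. The span of $v_0,v_1,p,q$ has dimension three. Indeed, $\operatorname{span}(p,q)$ contains $v_0+v_1$, $v_1$ or $v_0$, respectively.

(F2) For $t>0$, we have $v_1-tv_0\notin\operatorname{span}(p,q)$. Its coefficients on the strata $(1,0)$ and $(1,1)$ have strictly opposite signs, which is impossible in that span.

(F3) Some $x^\circ\in\mathcal X$ has $v_0=v_1$ and $w=0$. Take $x^\circ_{iy}\propto(\pi_{i0}+\pi_{i1})/\pi_{iy}$ for demographic parity, and $x^\circ_{iy}\propto1/(\pi_{0y}+\pi_{1y})$ otherwise.

Constant classifiers are strictly feasible. Lemma 1 therefore gives the known threshold form (Menon and Williamson, 2018; Zeng et al., 2024) of the unique optimum:
$$h^\star=I(v_1-v_0>\mu w).$$
Here $\mu\ne0$, because the Bayes classifier is infeasible, and so one constraint is active. Its integrand is $\pm wh^\star$ plus a linear function. Let $\Pi=\{v_1-v_0=\mu w\}$, which contains $x^\circ$. By (F2), the forms $p,q$ remain independent on $\Pi$. In particular, $wh^\star$ has a jump across $\Pi$.

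**Proof of Theorem 8.** Under (b), the stated program is an affine rewriting of the one in Theorem 4. A constant score with $\bar\varphi$ close to some $\ell(a)$ is strictly feasible. This proves (a) and the last claim.

Now assume (a). Take a convergent solving sequence and multipliers $\lambda_\pm$, and set
$$V_0=v_0+\lambda_+p+\lambda_-q,\qquad V_1=v_1+\lambda_+q+\lambda_-p .$$
These forms are independent by (F2). The ratio $t(x)=V_1/V_0$ ranges over an open interval $\mathcal I$, and $t(x^\circ)=1$. Write $\Pi_t=\{V_1=tV_0\}$.

Let $k(t)=H(1,t)$ and $\gamma(t)=\nabla H(1,t)=(k-tk',k')$. As measures, $d\gamma=(-t,1)\,k''(dt)$, with $k''\le0$. As in Step 3 above, $\varphi(f_n(x))\to\gamma(t(x))$ in $L^1$ on compact subsets of $\mathcal X$. Restricting (2) to $\mathcal X$ gives constants $c_\pm$ and a vector $d$ such that, almost everywhere,
$$wh^\star=\langle Q(x),\gamma(t(x))\rangle+\langle d,x\rangle,\qquad Q=(c_+p+c_-q,\ c_+q+c_-p).\tag{6}$$
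We claim that on $\mathcal I$, the measure $k''$ is a single atom, at a point $t$ with $\Pi_t=\Pi$.

*Case 1: $|c_+|\ne|c_-|$.* By (F1), there is a direction $\xi$ with $V(\xi)=0$ and $(p,q)(\xi)\ne0$. Then $Q(\xi)\ne0$. Differentiating (6) along $\xi$ shows that $\langle Q(\xi),\gamma\rangle$ is constant on each side of $\Pi$. Hence $[Q_1(\xi)-tQ_0(\xi)]\,k''=0$ on two open intervals that cover $\mathcal I$ up to at most one point. So $k''$ has finite support in $\mathcal I$.

At each atom $t$, the right side of (6) jumps across $\Pi_t$ by a non-zero element of $\operatorname{span}(p,q)$. By (F2), this element does not vanish identically on $\Pi_t$. The left side jumps across $\Pi$ and nowhere else, which proves the claim.

*Case 2: $c_+=-c_-=c$.* Then (6) reads $wh^\star=cw(\gamma_0-\gamma_1)+\langle d,x\rangle$. Near $x^\circ$, this gives $\langle d,x\rangle=O(|w|)$, so $\langle d,x\rangle$ is a multiple of $w$. Hence $h^\star=c(\gamma_0-\gamma_1)+\text{const}$. Since $d(\gamma_0-\gamma_1)=-(1+t)k''$ is non-negative and $h^\star$ takes exactly two values, the claim follows.

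*Case 3: $c_+=c_-=c\ne0$.* Then $c(\gamma_0+\gamma_1)=(wh^\star-\langle d,x\rangle)/(p+q)$. The left side is a function of $t$ of locally bounded variation, so its jumps have only countably many sizes. The right side jumps by $|w|/(p+q)$ across $\Pi$, and this takes uncountably many values there. So this case cannot occur.

Because $x^\circ\in\Pi$, the atom is at $t=1$. Thus, on $\mathcal I$,
$$k(t)=m\min(1,t)+b_0+b_1t\quad\text{with }m>0,\qquad\text{and}\qquad\gamma_0+\gamma_1=H(1,1).$$

Suppose that $\lambda_+$ and $\lambda_-$ are both positive. Then both constraints are tight, and their integrands are uniformly integrable on all of $\mathcal X$. Hence $\tau_++\tau_-=H(1,1)\int(p+q)\rho\,dx$. The right side is a lower bound on $S_+(f)+S_-(f)$ for every $f$, which contradicts strict feasibility.

So one multiplier vanishes. In each of the three cases of Example 2, some vertex of the simplex then has $V_0=0<V_1$, and another has $V_1=0<V_0$. Therefore $\mathcal I=(0,\infty)$, and (b) follows by homogeneity. ∎

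### A.4 Proofs of Results from Section 5

**Proof of Theorem 9.** Suppose that the program is consistent near $\rho$. Take $\lambda$ from Lemma 1 and a solving sequence with $\Gamma_\lambda^{f_n}\to0$ almost everywhere. For each $x\in\mathcal X$, the function $F_x(u)=\sum_j\lambda_j\langle\Phi_j(u),x\rangle$ is strictly convex.

By Fatou's lemma, $\liminf_n\sum_js_j^{f_n}(x)<\infty$ almost everywhere. At almost every $x$, the sequence $f_n(x)$ therefore has a bounded subsequence, and $F_x$ has a minimizer. A continuous convex function on $U$ with a unique minimizer has bounded sublevel sets. Moreover, $F_{x'}\ge(\min_zx'_z/x_z)F_x$, so the sublevel sets are bounded locally uniformly over $x'\in\mathcal X$.

It follows that the unique minimizer $f^\star(x)$ exists for every $x$, is continuous in $x$, and is the almost everywhere limit of $f_n(x)$. By Fatou's lemma again, the constant sequence $f^\star$ is solving. Its measures $M_j$ have densities that are continuous on $\mathcal X$. Proposition 3 then shows that no constraint jumps, a contradiction.

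If the levels depend on moments, require also $\int\sigma\chi_k\,dx=0$ in the proof of Proposition 3. The levels then stay fixed under the perturbation. The right side of (2) gains a linear combination of the continuous functions $\chi_k$, and the contradiction remains. ∎

**Proof of Theorem 10.** Suppose that (3) is consistent near $\rho$. Take a convergent solving sequence along which $g(f_n)\to\bar g$ and $\psi(f_n)\to h^\star$ weak-$*$ in $L^\infty$. Since $wh^\star$ is not linear, Proposition 3 shows that one surrogate constraint is tight and that
$$wh^\star=c\,w\bar g+\langle d,x\rangle,\qquad c\ne0 .$$
As $\bar g$ is bounded, $\langle d,x\rangle$ is a multiple of $w$. Hence
$$\bar g=c_0+c_1h^\star,\qquad c_1\ne0 .\tag{7}$$
Constant scores are strictly feasible, so Lemma 1 gives multipliers $\lambda_\pm$. At most one is positive, because $\tau>0$. Put $\lambda=\lambda_+-\lambda_-$.

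*Case 1: $\lambda=0$.* Since $w\bar g$ is not linear, there is a continuous $\sigma$ with $\int\sigma x_z\,dx=0$ for all $z$ and $\int\sigma w\bar g\,dx\ne0$. Choose its sign so that the tight constraint becomes slack at $\rho+\varepsilon\sigma$. By Lemma 1, the sequence is solving there, so $h^\star$ is optimal there.

By (7), for small $\varepsilon$ the disparity of $h^\star$ is no longer $\pm\delta$. An optimal classifier with no active constraint must be the Bayes classifier $I(v_1>v_0)$. This contradicts $\mu\ne0$.

*Case 2: $\lambda\ne0$.* For $v>0$ and $s\in\mathbb R$, define the finite concave function
$$F(v,s)=\inf_u\{\langle v,\varphi(u)\rangle+s\,g(u)\}.$$
By (F1), the linear map $x\mapsto(v_0,v_1,\lambda w)$ is onto $\mathbb R^3$. Thus $F$ is differentiable at the image of almost every $x$, and Lemma A.2 gives $\bar g=\partial_sF(v,\lambda w)$.

Let $(v^\circ,0)$ be the image of $x^\circ$, and put $\nu=\mu/\lambda$. By (7), almost everywhere in a box around this point, $\partial_sF=c_0+c_1I(v_1-v_0>\nu s)$. Integrating in $s$ and using continuity gives, throughout the box,
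$$F(v,s)=N(v)+c_0s-\kappa\,(v_1-v_0-\nu s)^+,\qquad\kappa=c_1/\nu\ne0,$$
for some function $N$. Concavity in $s$ at $v=v^\circ$ implies $\kappa>0$.

Fix a small $s$ with $\nu s>0$. The last term then vanishes for $v$ near $v^\circ$, so $N$ is concave near $v^\circ$. Therefore
$$H(v)=F(v,0)=N(v)-\kappa\,(v_1-v_0)^+$$
is a sum of two concave functions, the second of which has a kink at $v^\circ$. So $H$ is not differentiable at $v^\circ$. Since $v_0^\circ=v_1^\circ$, homogeneity shows that it is not differentiable at $(1,1)$, a contradiction. ∎
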